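# Nearest-neighbor versus table-lookup fusion of many independent detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fusers that are trained without knowledge of the detector distributions are compared: the approximate decision rule, which is a lookup table, and the nearest-neighbor rule. The hypotheses are equally likely, and the system consists of $N$ conditionally independent binary detectors obtained by replicating a fixed suite. We determine the error exponents of both fusers when the sample size grows exponentially with $N$, and obtain three results. (i) If no false-alarm or miss probability exceeds 1/2, the nearest-neighbor exponent is strictly the larger until the table attains the Bayes exponent. (ii) For identical symmetric detectors, $1.14^N$ examples bring the nearest-neighbor rule within a factor of the Bayes error that does not depend on $N$, whereas the table needs more than $2^N$. The exact base is found for each rule. For symmetric detectors whose informative members differ in reliability, however slightly, the two rules first attain the Bayes exponent at the same training rate. (iii) For some suites of asymmetric detectors, the nearest-neighbor error tends to zero at one training rate and to one at a higher rate.

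*Subject terms:* distributed decision fusion; nearest-neighbor rule; error exponent; Chernoff information; sample size.

## 1 Introduction

The optimal fuser for independent detectors with known error probabilities is a weighted vote.[1] For unknown distributions, Rao and Iyengar[2] studied two easily computed fusers that make no use of independence. The approximate decision rule returns the hypothesis that most often accompanied the observed decision vector in a training sample; a similar table is known as the behavior-knowledge space.[3] The nearest-neighbor rule consults the same table at the closest vector that occurred in the sample. In a simulation with five independent detectors, the second rule was better throughout training. Rao and Iyengar regarded this as a probable artifact and knew of no general result to account for it.

In this paper, we ask when this advantage is real, and whether it lets the nearest-neighbor rule match the Bayes fuser on fewer examples than the table. We answer these questions for systems with many detectors.

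Consider a suite of $m$ detectors and a hypothesis $h\in\{0,1\}$ with equally likely values. Detector $j$ outputs 1 with probability $p_{hj}\in(0,1)$. We write $p_h=(p_{h1},\ldots,p_{hm})$ and assume $p_0\ne p_1$. The system consists of $n$ copies of the suite, and its $N=mn$ outputs are independent given $h$. Let $P_h$ be the distribution of the decision vector $y\in\{0,1\}^N$, and let $\mu=(P_0+P_1)/2$. The sample consists of $l$ independent examples $(h_i,y_i)$, and $y$ is *seen* if it equals some $y_i$. The two fusers are as follows.

- The table $f_{\rm adr}(y)$ is the majority label among the examples with $y_i=y$. A fair coin decides if the vote is tied or $y$ is unseen.
- The nearest-neighbor rule is $h_{NN}(y)=f_{\rm adr}(y_i)$, where $y_i$ is the earliest training vector at minimum Hamming distance from $y$.

These are the rules of Ref. 2 with even-handed conventions for ties. Let $\bar I(f)$ be the error probability of $f$ averaged over the sample, and let $I^*$ be the Bayes error. Unless stated otherwise, $l=\lceil e^{nR}\rceil$ for a fixed *training rate* $R>0$, and $n\to\infty$.

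Cover and Hart[4] bounded the nearest-neighbor error by twice the Bayes error for an infinite sample. Finite-sample analyses[5–7] add a remainder that depends on dimension or smoothness. Here $I^*$ is exponentially small, and these bounds do not identify the sample size at which a multiplicative guarantee begins. Average-case calculations for Boolean attributes appear in Ref. 8. It is known that the rule can assign everything to one class in high dimensions with a fixed sample.[9] It can also do worse than chance with one example per class.[10]

Our method is closest to two other lines of work. The large deviations of distances to an exponentially large random codebook are standard in lossy source coding,[11] and Lemma 2.1 below is a version of that calculation. Biroli and Mézard[12] study kernel density estimates in the same regime. To our knowledge, the comparison of the two fusers, their critical rates, and the total failure under independence in Theorem 2.5 are new. Fusers that assume independence and estimate each detector separately, such as the product test of Ref. 2, can use much smaller samples[13] and are not considered here.

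The exponents and their consequences are derived in Sec. 2. Numerical cases are given in Sec. 3.

## 2 Comparison of Fusion Rules

We first compute the two exponents and compare them. We then treat symmetric and asymmetric detectors in turn.

### 2.1 *Error Exponents*

The *type* of $y$ is $\tau\in[0,1]^m$, where $\tau_j$ is the fraction of the copies of detector $j$ that output 1. With $d(\cdot\|\cdot)$ denoting binary relative entropy, let

$$K_h(\tau)=\sum_j d(\tau_j\|p_{hj}),\qquad C=\min_\tau\max\{K_0(\tau),K_1(\tau)\}>0.$$

There are $(n+1)^m$ types, and each has $P_h$-probability $e^{-nK_h(\tau)+O(\ln n)}$. Hence $I^*=e^{-nC+o(n)}$, and $C$ is the Chernoff information of the suite.[14]

For a label $g\in\{0,1\}$ and $0\le z\le1$, define

$$F_g(\tau,z)=-\sum_j\Big\{\tau_j\ln[p_{gj}+z(1-p_{gj})]+(1-\tau_j)\ln[1-p_{gj}+zp_{gj}]\Big\}.$$

If $y$ has type $\tau$, its distance $X$ from a vector drawn from $P_g$ is a sum of independent Bernoulli variables with generating function $e^{-nF_g(\tau,z)}$. In particular, $P_g(y)=e^{-nF_g(\tau,0)}$. For $z>0$, the tilted distribution

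$$\pi_g(k)=P_g[X=k]\,z^k e^{nF_g(\tau,z)}\tag{1}$$

is again that of a sum of independent Bernoulli variables. Its mean is $nD_g(\tau,z)$, where $D_g=-z\,\partial F_g/\partial z$. The function $D_g$ increases strictly in $z$ and lies between two positive constant multiples of $z$. For $r\ge 0$, put

$$J_g(\tau,r)=\sup_{0<z\le1}[F_g(\tau,z)+r\ln z],\qquad S_g(\tau,z)=F_g(\tau,z)+D_g(\tau,z)\ln z.$$

The bracket is concave in $\ln z$, with derivative $r-D_g(\tau,z)$. This gives the following properties.

- The function $J_g$ is jointly continuous. It equals $F_g(\tau,0)$ at $r=0$ and vanishes for $r\ge D_g(\tau,1)$.
- Between these values of $r$, the supremum is attained at the solution $z\in(0,1)$ of $D_g(\tau,z)=r$, which we call the *tilt*. There $J_g=S_g(\tau,z)>0$, and $J_g$ is smooth, with $\partial_rJ_g=\ln z<0$ and $\nabla_\tau J_g=\nabla_\tau F_g$.
- The function $S_g(\tau,z)$ decreases strictly from $F_g(\tau,0)$ to 0 as $z$ goes from 0 to 1.

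Using the tilt $z$ of $J_g$ in the supremum that defines $J_{1-g}$, we obtain

$$J_{1-g}(\tau,r)-J_g(\tau,r)\ge F_{1-g}(\tau,z)-F_g(\tau,z).\tag{2}$$

We also use Darroch's theorem:[15] if a sum of independent Bernoulli variables has an integer mean, then that mean is a most probable value.

**Lemma 2.1** Let $y$ have type $\tau$, and let $B(y,k)$ be the Hamming ball of integer radius $k\ge0$. Then

$$\frac{e^{-nJ_g(\tau,k/n)}}{N+1}\le P_g[B(y,k)]\le e^{-nJ_g(\tau,k/n)}.$$

*Proof.* The upper bound is Chernoff's inequality. The lower bound is immediate for $k=0$ and for $k\ge N$. If $nD_g(\tau,1)\le k<N$, Markov's inequality gives $P_g[X\le k]\ge1/(k+1)$. In the remaining case, take the tilt at $r=k/n$. Darroch's theorem gives $\pi_g(k)\ge1/(N+1)$, and Eq. (1) gives the bound. □

Let $J=\min(J_0,J_1)$, and define

$$r(\tau)=\min\{r\ge0:J(\tau,r)\le R\},\qquad G_g(\tau)=J_g(\tau,r(\tau))-J(\tau,r(\tau)).$$

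These functions are continuous, because $J$ is continuous and decreases strictly in $r$ while it is positive. Informally, $nr(\tau)$ is the distance to the nearest example, and $G_g$ is the cost of that example having label $g$. Since $F_g(\tau,0)-K_g(\tau)$ does not depend on $g$,

$$K_h(\tau)+G_{1-h}(\tau)=\max\{K_0(\tau),K_1(\tau)\}\ge C\quad\text{if }r(\tau)=0.\tag{3}$$

**Theorem 2.1** For every suite and every $R>0$, the limits of $-\frac1n\ln\bar I(f_{\rm adr})$ and $-\frac1n\ln\bar I(h_{NN})$ are, respectively,

$$E_{\rm adr}(R)=\min\Big\{C,\ \min_{h,\ \tau:\,J(\tau,0)\ge R}K_h(\tau)\Big\},\tag{4}$$

$$E_{NN}(R)=\min_{h,\tau}\,[K_h(\tau)+G_{1-h}(\tau)],\tag{5}$$

where a minimum over the empty set is $+\infty$.

*Proof.* Call a probability *negligible* if, for some $c>0$, it is at most $\exp(-e^{cn})$ for large $n$, uniformly in the vectors $y$ considered.

Given the training vectors, their labels are independent and follow the posterior distribution. By Markov's inequality, the table entry at a seen vector $v$ equals $g$ with probability at most

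$$\frac{2P_g(v)}{P_0(v)+P_1(v)}.\tag{6}$$

Thus the event that $y$ is seen and the table disagrees with the Bayes fuser has probability at most $2I^*$. Seen vectors therefore contribute at most $3I^*$ to the error of either rule. Both errors are at least $I^*$.

For the table, it remains to estimate the probability that $y$ is unseen, since the error is then 1/2. Given $y$, this probability is $[1-\mu(y)]^l$, and $\mu(y)$ is within a factor of 2 of $e^{-nJ(\tau,0)}$. The probability is negligible if $J(\tau,0)\le R-\epsilon$. Summing over the other types, letting $\epsilon\to0$, and using compactness gives the required upper bound on the error. Conversely, let $J(\tau,0)\ge R$. The function $J(\cdot,0)$ is Lipschitz, so types within $O(1/n)$ of $\tau$ have $l\mu(y)=O(1)$. Their vectors are unseen with probability bounded away from zero. This proves Eq. (4).

Let $E$ denote the right-hand side of Eq. (5). At every $\tau$ one of $G_0,G_1$ vanishes, so $E\le C$. For the upper bound on $\bar I(h_{NN})$, we therefore need only consider types with $J(\tau,0)>R-\epsilon$. For these, $J(\tau,r(\tau))\ge R-\epsilon$.

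Put $k=\lceil n[r(\tau)+\epsilon]\rceil$. The continuous function $J(\tau,r(\tau)+\epsilon)$ is less than $R$ everywhere, so its maximum is less than $R$. By Lemma 2.1, the probability that $B(y,k)$ contains no example is negligible. Otherwise, the output $g$ requires an example with label $g$ in that ball. For large $n$, this has probability at most

$$l\,e^{-nJ_g(\tau,k/n)}\le e^{-n[G_g(\tau)-\epsilon']},$$

where $\epsilon'\to0$ as $\epsilon\to0$, by uniform continuity. Summing over hypotheses and types gives $\bar I(h_{NN})\le e^{-nE+o(n)}$.

The reverse inequality follows from $\bar I(h_{NN})\ge I^*$ if $E=C$. If $E<C$, a minimizer $(h,\tau)$ has $r(\tau)>0$ by Eq. (3). Take types tending to $\tau$, and let $B$ be the ball about $y$ of radius $\lfloor n[r(\tau)-\epsilon]\rfloor$, where $0<\epsilon<r(\tau)$. Then $l\mu(B)\to0$. The rule errs if $B$ contains exactly one example and its label is $1-h$. This event has probability

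$$\frac l2P_{1-h}(B)[1-\mu(B)]^{l-1}=\exp\{-n[J_{1-h}(\tau,r(\tau)-\epsilon)-R]+o(n)\}.$$

Multiplying by the probability of the type and letting $\epsilon\to0$ completes the proof. □

### 2.2 *Superiority of the Nearest-Neighbor Rule*

We now show that the two exponents can coincide only at their extreme values.

**Theorem 2.2** For every suite and every $R>0$, we have $E_{\rm adr}(R)\le E_{NN}(R)\le C$. The first inequality is strict unless both exponents are 0 or both are $C$. If $p_{0j}\le1/2\le p_{1j}$ for all $j$, then $E_{NN}(R)>0$, and hence

$$E_{NN}(R)>E_{\rm adr}(R)\quad\text{whenever }E_{\rm adr}(R)<C.$$

*Proof.* Both exponents are at most $C$, so we may assume $E_{NN}<C$. By Eq. (3), a minimizer $(h,\tau)$ in Eq. (5) lies in the relatively open set $U=\{\tau:J(\tau,0)>R\}$. Thus

$$E_{\rm adr}\le K_h(\tau)\le K_h(\tau)+G_{1-h}(\tau)=E_{NN}.$$

If equality holds throughout, then $\tau$ minimizes the convex function $K_h$ over $U$, and hence globally. So $\tau=p_h$, $G_{1-h}(p_h)=0$, and both exponents vanish.

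Suppose that this happens and that $p_{0j}\le1/2\le p_{1j}$ for all $j$. At $r=r(p_h)>0$ we have $J_h(p_h,r)\ge J_{1-h}(p_h,r)=R$. Hence $J_h$ has a tilt $z\in(0,1)$ there, and Eq. (2) gives $F_{1-h}(p_h,z)\le F_h(p_h,z)$.

Put $\tilde p_{gj}=[p_{gj}+z(1-p_{gj})]/(1+z)$. Then

$$F_{1-h}(p_h,z)-F_h(p_h,z)=\sum_j[d(p_{hj}\|\tilde p_{1-h,j})-d(p_{hj}\|\tilde p_{hj})].$$

Since $p_{0j}\le\tilde p_{0j}\le1/2\le\tilde p_{1j}\le p_{1j}$, every term is nonnegative. The terms with $p_{0j}\ne p_{1j}$ are positive, which is a contradiction. □

Under the stated condition, the nearest-neighbor error is thus smaller by an exponential factor at every rate at which the table is not yet optimal. No such statement holds for all finite samples: for $l=1$, the nearest-neighbor error is 1/2 and the table does better.

### 2.3 *Symmetric Detectors*

Let $p_{0j}=q_j$ and $p_{1j}=1-q_j$, where $0<q_j\le1/2$. We call detector $j$ *informative* if $q_j<1/2$. Define

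$$R_{\rm adr}=-\frac12\sum_j\ln[q_j(1-q_j)],$$

$$\rho(\gamma)=\frac12\big[(1+\gamma)\ln(1+\gamma)-\gamma\ln\gamma-\ln(1+2\gamma)\big].$$

#### 2.3.1 *Critical rates*

Theorem 2.2 suggests that the nearest-neighbor rule attains the Bayes exponent before the table does. This is true only if all informative detectors are equally reliable.

**Theorem 2.3** For a suite of symmetric detectors, the following hold.

(i) $E_{\rm adr}(R)=C$ if and only if $R\ge R_{\rm adr}$.

(ii) If two informative detectors have different error probabilities, then $E_{NN}(R)=C$ if and only if $R\ge R_{\rm adr}$.

(iii) Suppose that there are $m'$ informative detectors, all with error probability $q$, and let $\gamma=\sqrt{q(1-q)}$. Then $E_{NN}(R)=C$ if and only if $R\ge R_{NN}$, where

$$R_{NN}=m'\rho(\gamma)+(m-m')\,d\Big(\frac{\gamma}{1+2\gamma}\,\Big\|\,\frac12\Big)<R_{\rm adr}.$$

*Proof.* Put

$$w_j=\ln\frac{1-q_j}{q_j},\qquad L(\tau)=\sum_jw_j(2\tau_j-1),\qquad A(\tau)=\sum_jd(\tau_j\|1/2),$$

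and let $\tau^\circ=(1/2,\ldots,1/2)$. Substitution gives $C=R_{\rm adr}-m\ln2$ and

$$K_0=C+A+\frac L2,\qquad K_1=C+A-\frac L2,\qquad J(\tau,0)=R_{\rm adr}-\frac{|L|}2.\tag{7}$$

For $R\ge R_{\rm adr}$, the constraint in Eq. (4) forces $L=0$ or is infeasible, so $E_{\rm adr}=C$. For $R<R_{\rm adr}$, it admits a neighborhood of $\tau^\circ$. There $A$ is of second order and $L$ is of first order, so $E_{\rm adr}<C$. This proves (i). By Theorem 2.2, we may assume $R<R_{\rm adr}$ from now on.

We need two identities. The first is

$$F_0(\tau,z)-F_1(\tau,z)=\sum_j\phi_z(w_j)(2\tau_j-1),\qquad \phi_z(w)=\ln\frac{e^w+z}{1+ze^w}.\tag{8}$$

For $0<z<1$, we have $\phi_z(0)=0$ and $\phi_z'(w)=(1-z^2)/(1+z^2+2z\cosh w)$. Hence $\phi_z(w)/w$ is positive and strictly decreasing on $w>0$. For $w=\ln[(1-q)/q]>0$, the value $\phi_z(w)$ also decreases strictly in $z$, and

$$\phi_z(w)\ge\frac w2\iff z\le z_c:=\frac1{1+2\cosh(w/2)}=\frac\gamma{1+\gamma}.\tag{9}$$

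The second identity is

$$S_1(\tau,z)=\sum_j[\tau_j\sigma(q_j,z)+(1-\tau_j)\sigma(1-q_j,z)],$$

where

$$\sigma(x,z)=-\ln(1-x+xz)+\frac{xz\ln z}{1-x+xz}=\int_z^1\frac{x(1-x)\ln(1/u)}{(1-x+xu)^2}\,du.$$

The integral shows that $\sigma(q,z)\le\sigma(1-q,z)$ for $q\le1/2$. Therefore, in case (iii),

$$S_1(\tau,z)\le S_1(\tau^\circ,z)\quad\text{if }L(\tau)\ge0.\tag{10}$$

At $z=z_c$, we have

$$(1-q+qz)[q+(1-q)z]=\frac{\gamma(1+2\gamma)}{(1+\gamma)^2},\qquad \frac{qz}{1-q+qz}+\frac{(1-q)z}{q+(1-q)z}=1-\gamma.$$

These give $\sigma(q,z_c)+\sigma(1-q,z_c)=2\rho(\gamma)$. Also $\sigma(1/2,z)=d(\frac z{1+z}\|\frac12)$. Thus, in case (iii), $R_{NN}=S_1(\tau^\circ,z_c)<F_1(\tau^\circ,0)=R_{\rm adr}$.

*Necessity.* Suppose that $E_{NN}(R)=C$. By Eq. (8), $J_0(\tau^\circ,r)=J_1(\tau^\circ,r)$ for all $r$. At $r(\tau^\circ)>0$ the two functions have a common tilt $z\in(0,1)$, with $S_1(\tau^\circ,z)=R$. Let $\mathbf w=(w_j)$ and $\mathbf v=(\phi_z(w_j))$. The $\tau$-gradient of $J_0-J_1$ at this point is $2\mathbf v$. The mean value theorem in $\tau$, the continuity of $r(\tau)$, and Eq. (7) give

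$$(K_1+G_0)(\tau^\circ+\xi)=C-\mathbf w\cdot\xi+2\max(\mathbf v\cdot\xi,0)+o(\|\xi\|).$$

The left-hand side is at least $C$, so $\mathbf w\cdot\xi\le2\max(\mathbf v\cdot\xi,0)$ for every $\xi\in\Re^m$.

Taking $\pm\xi$ orthogonal to $\mathbf v$ shows that $\mathbf w=\theta\mathbf v$ for some $\theta>0$. Taking $\xi=\mathbf v$ shows that $\theta\le2$. Since $\phi_z(w)/w$ is strictly decreasing, all positive $w_j$ are equal, which proves (ii). Equation (9) now gives $z\le z_c$, that is, $R\ge R_{NN}$.

*Sufficiency.* In case (iii), let $R\ge R_{NN}$. By symmetry, it is enough to show that $K_1+G_0\ge C$ everywhere. Equations (3) and (7) give this if $r(\tau)=0$ or $L(\tau)\le0$.

Otherwise, Eq. (8) gives $F_0\ge F_1$ for every $z$, so $J_0\ge J_1$ and $J_1(\tau,r(\tau))=R$. Let $z$ be the tilt of $J_1$ at that point. By Eq. (10),

$$S_1(\tau^\circ,z)\ge S_1(\tau,z)=R\ge S_1(\tau^\circ,z_c),$$

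so $z\le z_c$. Equations (2), (8), and (9) give $G_0\ge L/2$, and Eq. (7) gives $K_1+G_0\ge C$. □

The proof shows that near the Bayes boundary the rule acts as a weighted vote with weights $\phi_z(w_j)$ in place of $w_j$. Large weights are shrunk proportionally more than small ones. Unequal detectors therefore produce a misaligned boundary at every rate below $R_{\rm adr}$.

#### 2.3.2 *Identical detectors*

For identical detectors, equality of exponents can be strengthened to a multiplicative bound of the Cover–Hart kind at finite sample size.

**Theorem 2.4** Consider $N$ independent symmetric detectors with a common error probability $q\in(0,1/2)$, and let $\gamma=\sqrt{q(1-q)}$. For each $R>\rho(\gamma)$, there is a constant $c(q,R)$ such that

$$\bar I(h_{NN})\le c(q,R)\,I^*\quad\text{for all }N\text{ and all }l\ge e^{NR}.$$

For $0<R<\rho(\gamma)$ and $l=\lceil e^{NR}\rceil$, the ratio $\bar I(h_{NN})/I^*$ grows exponentially in $N$.

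*Proof.* The second statement is Theorem 2.3 with $m=1$. For the first, choose $z<z_c$ with $S_1(1/2,z)<R$. By Eq. (9), $\beta:=\phi_z(w)-w/2>0$.

Fix $y$ of type $\tau$ with $t=N(2\tau-1)>0$, and let $k_0=\lfloor ND_1(\tau,z)\rfloor$. Equation (10) and uniform continuity give $J_1(\tau,k_0/N)\le S_1(1/2,z)+o(1)$. By Lemma 2.1, the nearest example is within distance $k_0$ except with negligible probability, uniformly in $l\ge e^{NR}$.

We claim that for $0\le k\le k_0$,

$$\frac{P_0[X=k]}{P_1[X=k]}\le2e^{-t\phi_z(w)}.\tag{11}$$

For $k=0$ the ratio is $e^{-tw}$, and $w\ge\phi_z(w)$. For $k\ge1$, choose $u\le z$ with $ND_1(\tau,u)=k$, and tilt both distributions by $u$. By Eqs. (1) and (8), the ratio is $e^{-t\phi_u(w)}\pi_0(k)/\pi_1(k)$. Since $\phi_u(w)\ge\phi_z(w)$, it suffices to prove $\pi_0(k)\le2\pi_1(k)$.

Let $V_g$ be the variance of $\pi_g$. A coordinate with mismatch probability $x$ has tilted variance $x(1-x)u/(1-x+xu)^2$, which is larger for $x=1-q$ than for $x=q$. Since $y$ has more ones than zeros, $V_0\ge V_1$.

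Every atom of a sum of independent Bernoulli variables with variance $V$ is at most $0.469/\sqrt V$ (Ref. 16). Hence $\pi_0(k)\le\min\{1,1/(2\sqrt{V_1})\}$. By Darroch's theorem, $\pi_1(k)$ is the largest atom of $\pi_1$. Adding an independent uniform variable on $(0,1)$ gives a density bounded by $\pi_1(k)$, whose variance $V_1+1/12$ must be at least $1/[12\pi_1(k)^2]$. Therefore

$$\frac{\pi_0(k)}{\pi_1(k)}\le\sqrt{1+12V_1}\,\min\Big\{1,\frac1{2\sqrt{V_1}}\Big\}\le2,$$

which proves Eq. (11).

The selection of the nearest example depends only on distances and indices. Given that its distance is $k$, its vector has the distribution $\mu$ conditioned on the sphere of radius $k$ about $y$. Averaging Eq. (6) over that sphere and using Eq. (11), we find that the output is 0 with probability at most $4e^{-t\phi_z(w)}$ plus a negligible term.

By symmetry, $\bar I(h_{NN})$ is the error under $h=1$. Vectors with $t\le0$ contribute at most $2I^*$. Put $Q=\binom N{\lfloor N/2\rfloor}\gamma^N$. Since $P_1(y)=\gamma^Ne^{wt/2}$, the other vectors contribute at most $4Q\sum_{t\ge1}e^{-\beta t}$ plus a negligible term. The middle layer of the cube gives $I^*\ge Qe^{-w/2}/2$. Thus

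$$\frac{\bar I(h_{NN})}{I^*}\le2+\frac{8e^{w/2}}{e^\beta-1}+o(1),$$

uniformly in $l\ge e^{NR}$. For each of the finitely many remaining values of $N$, the ratio is at most $1/I^*$. □

We have $2\rho'(\gamma)=\ln(1+1/\gamma)-2/(1+2\gamma)>0$, because $\ln(1+x)>2x/(2+x)$ for $x>0$. Consequently

$$e^{\rho(\gamma)}<e^{\rho(1/2)}=3^{3/4}/2<1.14.$$

So $1.14^N$ examples suffice for every $q$, with a constant that depends only on $q$. By Theorem 2.3, the table needs the base $1/\gamma>2$ even to attain the Bayes exponent.

### 2.4 *Asymmetric Detectors*

When both exponents vanish, Theorem 2.2 does not compare the errors. We now show that the nearest-neighbor rule can then be far worse than the table. Its limiting outputs at finitely many rates can be prescribed at will.

**Theorem 2.5** Let $g(h,i)\in\{0,1\}$ be given for $h=0,1$ and $i=1,\ldots,M$. There are a suite with $p_{0j}\le p_{1j}$ for all $j$, and rates $R_1<\cdots<R_M$, such that at rate $R_i$

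$$P[h_{NN}(y)=g(h,i)\mid h]\to1\quad\text{for }h=0,1.$$

In particular, the limits of $\bar I(h_{NN})$ at these rates can be any sequence of values in $\{0,1/2,1\}$. At each of these rates $\bar I(f_{\rm adr})\to1/2$, although $I^*\to0$.

*Proof.* We begin with a criterion. Suppose that for some $z\in(0,1)$,

$$S_g(p_h,z)=R\quad\text{and}\quad F_g(p_h,z)<F_{1-g}(p_h,z).\tag{12}$$

By Eq. (2), $J_g(p_h,r)<R<J_{1-g}(p_h,r)$ for $r$ slightly above $D_g(p_h,z)$. Under $h$, the type of $y$ tends to $p_h$ in probability. By Lemma 2.1, with probability tending to one, $B(y,\lfloor nr\rfloor)$ contains examples with label $g$ and none with label $1-g$. The output is then $g$. Also $J(p_h,0)>R$, so $y$ is unseen with probability tending to one. It therefore suffices to arrange Eq. (12) with $R=R_i$ and $g=g(h,i)$ for all $h$ and $i$.

Take a large integer $s$ and a suite made of finitely many groups. Group $j$ has $s^j$ detectors, each of which outputs 1 with probability $a_{hj}s^{-j}$, where the $a_{hj}>0$ do not depend on $s$. Fix a group $u$, put $z=\zeta s^{-u}$, and let $s\to\infty$. The contributions of group $j$ to $F_g(p_h,z)$ and $D_g(p_h,z)$ are, respectively,

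$$a_{gj}-a_{hj}\ln(a_{gj}s^{-j}+z)+o(1)\qquad\text{and}\qquad\frac{a_{hj}z}{a_{gj}s^{-j}+z}+o(1).$$

Let $T_h(u)=\sum_{j\le u}ja_{hj}$. Summing over the groups gives, locally uniformly in $\zeta>0$,

$$\frac{S_g(p_h,z)}{\ln s}\to T_h(u-1)+\frac{u\,a_{hu}a_{gu}}{a_{gu}+\zeta},\tag{13}$$

$$(F_0-F_1)(p_h,z)\to\sum_j(a_{0j}-a_{1j})+\sum_{j<u}a_{hj}\ln\frac{a_{1j}}{a_{0j}}+a_{hu}\ln\frac{a_{1u}+\zeta}{a_{0u}+\zeta}.\tag{14}$$

Suppose that $R=b\ln s$ with $T_h(u-1)<b<T_h(u)$. By monotonicity, $S_g(p_h,z)=R$ has a solution for large $s$, and $zs^u$ tends to the $\zeta$ at which the limit in Eq. (13) equals $b$. For large $s$, Eq. (12) thus holds with $g=1$ if the limit in Eq. (14) is positive at the corresponding $\zeta$, and with $g=0$ if it is negative.

We use $4M+2$ groups. Put $g_i=g(1,i)$ and $g_{M+i}=g(0,i)$ for $i\le M$. Choose $\delta>0$ with $\sum_{k=1}^{2M}4k3^k\delta<1/2$. The pairs $(a_{0j},a_{1j})$ are as follows, where $k=1,\ldots,2M$.

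- Group 1 has $(\alpha,\alpha+M)$, with $\alpha$ chosen below.
- Group $2k$ has $3^k\delta\,(1,2)$ if $g_k=1$, and $3^k\delta\,(2,1)$ if $g_k=0$.
- Group $2k+1$ has both entries equal to $1/(2k+1)$.
- Group $4M+2$ has any positive pair that makes $\sum_j(a_{0j}-a_{1j})=-M$.

Let $b_i=\alpha+M+i-1/2$. Given $h$ and $i$, put $k=i$ if $h=1$ and $k=M+i$ if $h=0$, and let $u=2k+1$. In both cases,

$$b_i-\tfrac12<T_h(u-1)<b_i,\qquad T_h(u)=T_h(u-1)+1.$$

The last term of Eq. (14) vanishes, and the limit is

$$\Big[a_{h1}\ln\Big(1+\frac M\alpha\Big)-M\Big]+\ln2\sum_{\nu=1}^k(2g_\nu-1)\,a_{h,2\nu}.$$

Since $3^k-2\sum_{\nu=1}^{k-1}3^\nu=3$, the second term has the sign of $2g_k-1$ and magnitude at least $3\delta\ln2$. The bracket tends to zero as $\alpha\to\infty$. Fix $\alpha$ so that its magnitude is less than $3\delta\ln2$ for both $h$. Then fix $s$ large enough for all $2M$ instances of Eq. (12) to hold with $R_i=b_i\ln s$.

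Finally, complement the output of every detector with $p_{0j}>p_{1j}$. This changes no Hamming distance, and hence neither fuser. □

Theorem 2.3 of Ref. 2 asserts that a sample of size polynomial in $N$ makes the nearest-neighbor rule competitive with rounded Lipschitz fusers. Every Boolean function on the vertices extends to a Euclidean 1-Lipschitz function from $[0,1]^N$ to $[0,1]$, so that class contains the Bayes fuser. Theorem 2.5 shows that the assertion cannot hold as stated, even for independent detectors.

## 3 Example

The suite simulated in Ref. 2 has five symmetric detectors with $q_j=j/10$. For it, $C\approx0.842$ and $R_{\rm adr}\approx4.307$. By Eq. (4), the table has exponent zero up to the entropy of the suite, $R\approx2.803$. The nearest-neighbor exponent is positive at every rate and is strictly the larger for all $R<R_{\rm adr}$. The ordering observed in that simulation thus persists when the suite is replicated. Even so, both fusers need about $74.2^n$ examples to attain the Bayes exponent.

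The critical sample sizes for identical detectors are given in Table 1.

**Table 1** Base $b$ of the critical sample size $b^N$ for identical symmetric detectors.

| error probability $q$ | nearest-neighbor rule | approximate decision rule |
|---|---|---|
| 0.40 | 1.139 | 2.04 |
| 0.30 | 1.137 | 2.18 |
| 0.20 | 1.133 | 2.50 |
| 0.10 | 1.123 | 3.33 |
| 0.01 | 1.079 | 10.05 |

If half of the detectors with $q=0.10$ are changed to $q=0.11$, the nearest-neighbor base jumps from 1.123 to 3.26. This jump concerns exact attainment of $C$; it does not imply that the shortfall at lower rates is large.

Three groups of detectors already suffice for the error to tend to one. In the notation of Sec. 2.4, take

$$(a_{01},a_{02},a_{03})=(30,3,6),\qquad(a_{11},a_{12},a_{13})=(33,9,1),\qquad R=33.6\ln s.$$

Then $u=2$ under both hypotheses. For $h=0$ and $g=1$, Eq. (13) gives $\zeta=6$, and the limit in Eq. (14) is

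$$-4+30\ln1.1+3\ln(5/3)\approx0.39.$$

For $h=1$ and $g=0$, it gives $\zeta=87$, and the limit is

$$-4+33\ln1.1+9\ln(16/15)\approx-0.27.$$

For each sufficiently large fixed $s$, the rule therefore returns the wrong hypothesis with probability tending to one as $n\to\infty$. Informally, the extra alarms that $h=1$ causes in the first group are costly to match. The nearest example consequently matches fewer alarms in the more informative second group, and so resembles an example of $h=0$.

## 4 Conclusions

We have compared two sample-based fusers for large replicated systems of independent detectors with equally likely hypotheses. When no false-alarm or miss probability exceeds 1/2, the nearest-neighbor rule is exponentially more accurate than the table until the table attains the Bayes exponent. For symmetric detectors, it reaches that exponent at a lower rate exactly when the informative detectors are equally reliable. Independence alone does not keep it from being almost always wrong.

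Several questions remain. The suites in Theorem 2.5 are very large and strongly biased, and it would be useful to know whether moderate suites fail in the same way. The optimal constant in Theorem 2.4 is not determined. It would also be interesting to find the critical rates for dependent detectors, for which fusers that assume no model are most needed.
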